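\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\begin{document}
\title{Distribution-Free Risk Bounds for Expectation Propagation in Gaussian Process Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Expectation propagation (EP) predicts very accurately in Gaussian process classification, even when the posterior is far from Gaussian. Its large-data theory does not explain this, as it needs a fixed dimension and a nearly Gaussian posterior. We prove a finite-sample guarantee for probit EP that holds for every kernel and every data distribution. Suppose EP is trained on $n$ points and its probabilities are clipped at $1/(n+1)$. Then its expected log-loss exceeds that of any function $f$ in the kernel's Hilbert space by $O((1+\|f\|^2+d\log^4 n)/n)$, where $d$ is the effective dimension. The model may be misspecified, and the inputs may be unbounded and arbitrarily ill-conditioned. For linear kernels, $d$ is at most the input dimension however large the prior variance is, and the rate is optimal up to the logarithmic factor. The main step is a deterministic comparison between EP's built-in leave-one-out score and the score obtained by refitting. We also show that the guarantee is false without clipping, and false for the Laplace approximation.
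\end{abstract}

\section{Introduction}
Gaussian process (GP) classification puts a prior $f\sim\mathrm{GP}(0,k)$ on a latent function. It gives a label $y\in\{-1,1\}$ the likelihood $\Phi(yf(x))$, where $\Phi$ is the standard normal distribution function. The posterior is intractable, and EP \cite{Minka,OW00} is a standard way to approximate it by a Gaussian. In the experiments of \cite{KR,NR}, EP's predictions were almost indistinguishable from those of long Monte Carlo runs. This remained true for kernels of large amplitude. In that regime the posterior resembles a Gaussian cut by half-spaces, and the Laplace approximation performs poorly.

An explanation therefore cannot rest on the posterior being nearly Gaussian. We analyze EP directly as a learning rule, and show that it attains a fast rate with no condition on the data.

\head{Problem statement:} Let $k$ be a measurable kernel with $k(x,x)>0$ and with separable reproducing kernel Hilbert space $(\cH,\|\cdot\|)$. Given data $D=((x_j,y_j))_j$, write $f_j=y_jf(x_j)$. EP replaces each factor $\Phi(f_j)$ by a `site' $\exp(\nu_jf_j-\tau_jf_j^2/2)$ with $\tau_j\ge0$. The prior times all the sites is, after normalization, a Gaussian process $q$. The `cavity' $\cN(\mu_{-j},v_{-j})$ is the law of $f_j$ when site $j$ is omitted. The sites form a \emph{fixed point} if, for every $j$, the mean and variance of $f_j$ under $q$ equal those of the density proportional to $\Phi(u)\,\cN(u;\mu_{-j},v_{-j})$. The prediction is
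\[
p_D(y\mid x)=\E_q\,\Phi(yf(x)).
\]
Let $D$ consist of $n\ge1$ independent draws from an \emph{arbitrary} distribution $P$, and put $N=n+1$. Let $\bar p_D$ be $p_D$ clipped to $[1/N,\,1-1/N]$. The risks of a predictor $p$ and of a function $f$ are
\[
R(p)=\E_{(x,y)\sim P}[-\log p(y\mid x)],\qquad R(f)=\E_{(x,y)\sim P}[-\log\Phi(yf(x))].
\]
We seek a bound on $\E R(\bar p_D)-R(f)$ that holds for all $k$, all $P$ and all $f\in\cH$.

\subsection{Previous Work}
The closest work on EP is that of Dehaene and Barthelm\'e. In \cite{DB15} they bound the error of EP's moments for strongly log-concave factors with bounded higher derivatives. In \cite{DB18} they prove that EP is exact in the large-data limit. They point out there that their proof leaves out nonparametric models and growing dimension, although EP works well in those cases. Other analyses treat special models in asymptotic regimes \cite{RO,HT}. The PAC-Bayesian theorem of \cite{Seeger} can be evaluated at any Gaussian approximation. It gives a certificate after training, and does not compare EP with the best function in $\cH$. Cavities have long served as a cheap substitute for leave-one-out refitting \cite{OW00,Vehtari}, supported by linear-response arguments and experiments. We know of no earlier distribution-free excess risk bound for EP.

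More is known for other learning rules. Exact Bayesian prediction has cumulative regret at most $\frac12\|f\|^2+\frac12\log\det(I+K)$, where $K$ is the Gram matrix \cite{KSF}. This bounds the risk of an average of $N$ exact posterior predictions, and the bound diverges with the amplitude of the kernel. Variational approximations of tempered posteriors are analyzed in \cite{AR}. That analysis uses the fact that they minimize a PAC-Bayesian bound, which EP does not. For the logistic link, fast rates are known for exponential weights \cite{FKLMS} and for a minmax predictor \cite{MG}, with logarithmic and polynomial dependence on the comparator's norm respectively. Exponential weights with transductive priors remove this dependence \cite{QRZ}.

Our overall plan is a leave-one-out argument in which each point is charged its leverage. This plan comes from least squares \cite{FW}; see also \cite{MG,MVZ}. The new difficulty is that deleting one point changes every other EP site. We show that this reaction amplifies the perturbation by only a logarithmic factor, whatever the conditioning of the problem.

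Sec.~\ref{sec:main} states the guarantees. Sec.~\ref{sec:comp} gives a lower bound and two negative results, and Sec.~\ref{sec:concl} concludes. All proofs are in Sec.~\ref{sec:app}.

\section{Main Method}\label{sec:main}
Throughout, $c$ and $C$ are positive absolute constants whose values may change from line to line, and $|\cdot|$ is the Euclidean norm. With $\phi$ the standard normal density, define
\[
V=-\log\Phi,\qquad r=\phi/\Phi=-V',\qquad M(z)=z+r(z),\qquad W=rM=V''.
\]
An $\cN(z,1)$ variable conditioned to be positive has mean $M(z)$ and variance $1-W(z)$. We write $s=M/\sqrt{1-W}$ for its mean divided by its standard deviation. For an integer $N\ge2$, put
\[
\ell=1+\log N,\qquad \bar V=\min\{V,\log N\}.
\]

\subsection{Cost function and its properties}
Fix any data set $D$ of $N$ points, with Gram matrix $K$. Its effective dimension is
\[
d_K=\tr\big(K(I+K)^{-1}\big)\le\operatorname{rank}K.
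\]
Let $b_j$ be the coordinate vector of $y_jk(x_j,\cdot)$ in an orthonormal basis of the span of these $N$ functions. Under the prior we may write $f_j=b_j^Tw$ with $w\sim\cN(0,I)$. At a fixed point, let $w\sim\cN(\bar w,\Sigma)$ and $f_j\sim\cN(\mu_j,v_j)$ under $q$. Put
\begin{gather*}
\kappa_j=(1+v_{-j})^{-1/2},\qquad \theta_j=1-\kappa_j^2=\kappa_j^2v_{-j},\qquad z_j=\kappa_j\mu_{-j},\\
\beta_j=\kappa_jr(z_j),\qquad h_j=\theta_jW(z_j).
\end{gather*}
The cavity gives the label $y_j$ probability $\Phi(z_j)$. The moment conditions \cite[Sec.~3.6]{RW} read
\begin{equation}\label{eq:mom}
\mu_j=\mu_{-j}+v_{-j}\beta_j,\qquad v_j=v_{-j}(1-h_j).
\end{equation}
Dividing the marginal by the cavity gives $\nu_j-\tau_j\mu_j=\beta_j$ and
\begin{equation}\label{eq:tau}
\tau_j=\frac{h_j}{v_j}=\frac{\kappa_j^2W(z_j)}{1-h_j}\in(0,1).
\end{equation}
Consequently
\begin{equation}\label{eq:fp}
\bar w=\sum_j\beta_jb_j,\qquad \Sigma^{-1}=I+\sum_j\tau_jb_jb_j^T,\qquad \sum_jh_j=\tr(I-\Sigma)\le d_K,
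\end{equation}
where the inequality uses $\tau_j<1$. We call $h_j$ the leverage of point $j$.

As usual for probit models \cite{AC,OW00}, we write $\Phi(f_j)=\Pr(f_j+\xi_j>0)$ with independent standard normal $\xi_j$. For $A\subseteq\{1,\dots,N\}$, let $\zeta=(w,(\xi_j)_{j\in A})$. For $j\in A$, let $g_j=(b_j,e_j)$, so that $f_j+\xi_j=g_j^T\zeta$. Consider Gaussian laws $\cN(m,S)$ for $\zeta$ with $S\succ0$ and $g_j^Tm>0$ for all $j\in A$. For these, put
\[
m_j=g_j^Tm,\qquad S_j=g_j^TSg_j,\qquad \sigma_j=\log\big(m_j/\sqrt{S_j}\big).
\]
Define $\alpha:\R\to(0,1]$ by $\alpha(\log s(z))=W(z)$, and by $\alpha=1$ on $(-\infty,0]$. Lemma~1 in Sec.~\ref{sec:app} shows that $\alpha$ is well defined, continuous, non-increasing and integrable at $+\infty$. With $\Psi(\sigma)=\int_\sigma^\infty\alpha$, our cost function is
\begin{equation}\label{eq:F}
F_A(m,S)=\tfrac12|m|^2+\tfrac12\tr S-\tfrac12\log\det S+\sum_{j\in A}\Psi(\sigma_j).
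\end{equation}
It plays the role of the EP free energy \cite{Minka,OW05}. We study it along the curves
\begin{equation}\label{eq:geo}
m(t)=m+tS^{1/2}\delta,\qquad S(t)=S^{1/2}e^{2tB}S^{1/2},\qquad |\delta|^2+\|B\|_F^2=1,
\end{equation}
where $B$ is symmetric. The curves $S(t)$, and the convexity of $\log g^TS(t)g$ along them, are familiar from robust covariance estimation \cite{Wiesel}.

\subsection{Theoretical Analysis}
We use one classical result on the inverse Mills ratio.

\head{Fact F1} (Sampford \cite{Sampford}): For all real $z$, we have $0<W(z)<1$ and $r''(z)=-W'(z)>0$. $\blacksquare$

\head{Theorem 1:} $F_A$ is strictly convex along the curves \eqref{eq:geo} and has a unique minimizer. At the minimizer, $\sigma_j>0$ for all $j\in A$. EP on the points indexed by $A$ has exactly one fixed point, and its law for $w$ is the $w$-marginal of that minimizer. $\blacksquare$

This theorem is preparatory: it makes $p_D$ well defined and supplies the function whose curvature we need. Uniqueness for log-concave factors was conjectured in \cite{DB15}. The next result is the main step.

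\head{Theorem 2:} Let $D$ be any data set of $N\ge2$ points. Define $z_i'$ by $\Phi(z_i')=p_{D\setminus i}(y_i\mid x_i)$, where EP is \emph{refitted} without point $i$. For every $i$ with $\Phi(z_i)\ge1/N$,
\[
|\bar V(z_i')-\bar V(z_i)|\le C\ell^4h_i.
\]
Consequently $\sum_{i=1}^N\bar V(z_i')\le\sum_{i=1}^N\bar V(z_i)+C\ell^4d_K$. $\blacksquare$

Thus the clipped cavity score, which EP provides at no extra cost, is never much more optimistic than true leave-one-out validation. We next bound that score.

\head{Theorem 3:} For any data set of $N\ge2$ points and any $f\in\cH$,
\[
\sum_{j=1}^N\bar V(z_j)\le\sum_{j=1}^NV(y_jf(x_j))+\tfrac14\|f\|^2+C\ell d_K.\quad\blacksquare
\]

Together these give our main result.

\head{Theorem 4:} Let $n\ge1$ and $N=n+1$. For every kernel $k$ and every distribution $P$, EP trained on $n$ independent draws from $P$ satisfies
\[
\E R(\bar p_D)\le\inf_{f\in\cH}\Big\{R(f)+\frac{\|f\|^2}{4N}\Big\}+\frac{2+C\ell^4\,\E d_K}{N}.
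\]
Here $K$ is the Gram matrix of $N$ independent inputs. $\blacksquare$

The theorem also compares EP with exact inference. Suppose $\E k(x,x)<\infty$. Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of $k$ under the input distribution, and let $d_N=\sum_lN\lambda_l/(1+N\lambda_l)$.

\head{Corollary 1:} We have $\E d_K\le d_N$. Suppose moreover that the labels follow the probit model with a latent function drawn from $\mathrm{GP}(0,k)$. Then the exact posterior prediction $p_D^*$ satisfies
\[
\E\,\mathrm{KL}\big(p_D^*(\cdot\mid x)\,\|\,\bar p_D(\cdot\mid x)\big)\le\frac{2+C\ell^4d_N}{N}.\quad\blacksquare
\]

\head{Observations on the bound:} The coefficient of $R(f)$ is exactly one, so Theorem~4 gives a fast rate under arbitrary misspecification.

For the linear kernel $\gamma^2x^Tx'$ on $\R^d$, we have $d_K\le d$ for every amplitude $\gamma$. The excess risk over any $w$ with $|w|\le\gamma\sqrt d$ is therefore $O(d\ell^4/n)$, with an absolute constant. Enlarging $\gamma$ costs nothing, and
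\[
\limsup_{\gamma\to\infty}\E R(\bar p_D)\le\inf_{w\in\R^d}R(w)+Cd\ell^4/n.
\]
This needs no moment or margin condition, and it includes separable data. In the same limit, the bound of \cite{KSF} for exact Bayes diverges like $d\log\gamma/n$. At moderate amplitudes that bound has the smaller logarithmic factor.

For a nonparametric example, suppose $\lambda_l=O(l^{-b})$ with $b>1$, and multiply the kernel by $N^{-1/(b+1)}$. The excess risk over any fixed $f\in\cH$ is then $O(\ell^4n^{-b/(b+1)})$. Up to the factor $\ell^4$, this is the classical rate of kernel ridge regression \cite{CDV}.

\section{Comparative Results}\label{sec:comp}
We compare clipped EP with the best possible rule, with the Laplace approximation, and with unclipped EP. The Laplace prediction is $\E\,\Phi(yf(x))$ under the Gaussian given by the mode and Hessian of the log-posterior.

\head{Theorem 5:}
\begin{enumerate}
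\item[(a)] Let $x$ be uniform on the standard basis of $\R^d$, and let $\Pr(y=1\mid x)=\Phi(w^Tx)$. For every learning rule, the expected excess risk over $w$, averaged over $w\sim\cN(0,I)$, is at least $d/(3n+6d)$.
\item[(b)] Let $k\equiv n$ and $y\equiv1$. Clipped EP has risk $O(\ell^4/n)$. The risk of the Laplace prediction, clipped or not, tends to $\log2$.
\item[(c)] Let $k(x,x')=x^Tx'$ on $\R^2$. For all large $n$ there are a distribution $P$ and a vector $w$ with $|w|\le1$ such that unclipped EP has $\E R(p_D)\ge R(w)+c$. $\blacksquare$
\end{enumerate}
Part (a) is a standard argument. It shows that the dependence on $d$ and $n$ in Theorem~4 is optimal up to $\ell^4$. Part (b) is a simple instance of the under-confidence observed in \cite{KR}. Part (c) shows that some protection against extreme probabilities is necessary, because a Gaussian tail can make EP far too confident on a rare input.

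\section{Conclusion}\label{sec:concl}
Clipped probit EP satisfies a fast-rate oracle inequality for every kernel and every distribution, and its clipped cavity score can understate the leave-one-out loss only slightly. Our results concern the fixed point, however it is computed. We make no claim about the convergence of any particular update schedule. The risk bound holds in expectation, and we do not know the best power of the logarithm. The logistic link remains open, since it violates the inequality $V'^2\le C(1+V)V''$ used in Theorems~2 and~3.

\section{Appendix}\label{sec:app}
\subsection{Properties of the inverse Mills ratio}
We use the standard Gaussian tail asymptotics:
\begin{align*}
z\to-\infty:&\quad r\sim|z|,\quad M\sim1/|z|,\quad W\to1,\quad V\sim z^2/2;\\
z\to+\infty:&\quad r\sim\phi(z),\quad M\sim z,\quad W\sim z\phi(z),\quad V\sim\phi(z)/z.
\end{align*}

\head{Lemma 1:}
\begin{enumerate}
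\item[(i)] We have $s'>0$, and $s$ maps $\R$ onto $(1,\infty)$.
\item[(ii)] We have $\alpha(0+)=1$. On $(0,\infty)$, $\alpha$ is smooth and $c\alpha\le-\alpha'\le C\alpha\log(e/\alpha)$.
\item[(iii)] On $\R$, we have $s^2\le C\log(e/W)$, $\;r^2\le C(1+V)W$ and $V+zr\le CW$.
\end{enumerate}

\head{Proof:} (i) Condition an $\cN(z,1)$ variable to be positive and divide it by its mean. The result $X$ has mean $1$ and variance $s^{-2}$. Its density on $(0,\infty)$ is proportional to $\exp(\eta x-\lambda x^2/2)$, with $\eta=zM$ and $\lambda=M^2$. Since $M'=1-W>0$, we may use $\lambda$ as the parameter. For a polynomial $G$,
\[
\frac{d}{d\lambda}\E G(X)=-\tfrac12\operatorname{Cov}(G(X),Y),\qquad Y=X^2-2\frac{d\eta}{d\lambda}X.
\]
Taking $G(x)=x$ shows that $Y$ is uncorrelated with $X$. Taking $G(x)=x^2$ then gives
\[
\frac{d(s^{-2})}{d\lambda}=-\frac\Gamma2,\qquad \Gamma=\Var Y=\min_{t\in\R}\Var(X^2-tX)>0.
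\]
Hence $s'>0$. As $z\to-\infty$, we have $(\eta,\lambda)\to(-1,0)$. By dominated convergence, all moments of $X$ tend to those of a standard exponential variable. Thus $s\to1$ and $\Gamma\to20-4^2=4$. As $z\to+\infty$, we have $s\sim z$.

(ii) Smoothness and $\alpha(0+)=1$ follow from (i). At the point $\log s(z)$, the ratio $-\alpha'/\alpha$ equals
\[
\chi(z)=-(\log W)'/(\log s)'.
\]
This is continuous, and positive by Fact~F1 and (i). Since $1-W=\lambda s^{-2}$, as $z\to-\infty$ we have
\[
\frac{dW}{d\lambda}=-s^{-2}+\frac{\lambda\Gamma}2\to-1,\qquad \frac{d\log s}{d\lambda}=\frac{s^2\Gamma}4\to1.
\]
So $\chi\to1$. As $z\to+\infty$,
\[
(\log W)'=-M+\frac{1-W}M\sim-z,\qquad(\log s)'=\frac{1-W}M+\frac{W'}{2(1-W)}\sim\frac1z.
\]
So $\chi\sim z^2\sim2\log(e/W)$. Both bounds follow by continuity.

(iii) The three ratios $s^2/\log(e/W)$, $r^2/((1+V)W)$ and $(V+zr)/W$ are continuous. Their limits at $-\infty$ are $1,2,-\infty$, and their limits at $+\infty$ are $2,0,1$. Each is therefore bounded above. $\blacksquare$

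\subsection{Proof of Theorem 1: Convexity of the cost function}
\subsubsection{Convexity and existence of a minimizer}
Two distinct points $(m,S)$ and $(m',S')$ of the domain are joined by a curve \eqref{eq:geo} with $0\le t\le\rho$. It is given by $\rho\delta=S^{-1/2}(m'-m)$ and $2\rho B=\log(S^{-1/2}S'S^{-1/2})$. It stays in the domain because each $m_j(t)$ is affine. Along it, the first three terms of \eqref{eq:F} have second derivative
\begin{equation}\label{eq:prior}
\delta^TS\delta+2\tr(SB^2e^{2tB})>0.
\end{equation}
Define $s_j=e^{\sigma_j}$ and the unit vectors
\[
u_j=S^{1/2}g_j/\sqrt{S_j},\qquad u_j(t)=e^{tB}u_j/|e^{tB}u_j|.
\]
Then
\[
\sigma_j(t)=\log(s_j+tu_j^T\delta)-\omega_j(t),\qquad\omega_j(t)=\log|e^{tB}u_j|.
\]
Put $\pi_j(t)=u_j^T\delta/(s_j+tu_j^T\delta)$. Differentiation gives $\omega_j'=u_j(t)^TBu_j(t)$ and
\begin{equation}\label{eq:der}
\omega_j''=2\big(|Bu_j(t)|^2-\omega_j'^2\big)\ge0,\qquad\sigma_j'=\pi_j-\omega_j',\qquad\sigma_j''=-\pi_j^2-\omega_j''.
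\end{equation}
So $\sigma_j(t)$ is concave. Since $\Psi$ is convex and decreasing, $\Psi(\sigma_j(t))$ is convex. Thus $F_A$ is strictly convex along the curve. It is continuously differentiable, so it has at most one stationary point.

The domain is open, and it contains $m=(0,\mathbf 1)$, $S=I$. Since $\Psi\ge0$, the quantities $m$, $S$ and $S^{-1}$ are bounded on each sublevel set of $F_A$. Since $\Psi(\sigma)\to\infty$ as $\sigma\to-\infty$, each $m_j$ is bounded away from zero there. Hence a minimizer exists.

\subsubsection{Fixed points and stationary points}
With $a_j=\alpha(\sigma_j)$, the gradients are
\begin{equation}\label{eq:grad}
\nabla_mF_A=m-\sum_{j\in A}\frac{a_j}{m_j}g_j,\qquad 2\nabla_SF_A=I-S^{-1}+\sum_{j\in A}\frac{a_j}{S_j}g_jg_j^T.
\end{equation}
Take an EP fixed point for the points in $A$. Replace site $j$ by the `lifted' site
\[
\exp\big(\tilde\nu_j(f_j+\xi_j)-\tilde\tau_j(f_j+\xi_j)^2/2\big),\qquad(\tilde\nu_j,\tilde\tau_j)=\frac{(\nu_j,\tau_j)}{1-\tau_j}.
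\]
Averaging it over $\xi_j$ returns the original site, up to a constant. So the standard Gaussian law of $\zeta$ times the lifted sites is a law $\cN(m,S)$ whose $w$-marginal is $q$.

If lifted site $j$ is omitted, then $f_j+\xi_j\sim\cN(z_j/\kappa_j,\kappa_j^{-2})$. Given $f_j+\xi_j$, the variable $f_j$ is Gaussian, with constant variance and a non-constant affine mean. Multiplying by a function of $f_j+\xi_j$ leaves this conditional law unchanged. This applies both to the lifted site and to $\mathbf 1\{f_j+\xi_j>0\}$. Hence matching two moments of $f_j$ is equivalent to matching two moments of $f_j+\xi_j$, that is, to
\begin{equation}\label{eq:lift}
m_j=M(z_j)/\kappa_j,\qquad S_j=(1-W(z_j))/\kappa_j^2.
\end{equation}
It follows that $\sigma_j=\log s(z_j)>0$ and $a_j=W(z_j)$. Dividing $\cN(m_j,S_j)$ by the cavity gives
\begin{equation}\label{eq:lsite}
\tilde\tau_j=a_j/S_j,\qquad\tilde\nu_j-\tilde\tau_jm_j=a_j/m_j.
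\end{equation}
By construction, $S^{-1}=I+\sum_j\tilde\tau_jg_jg_j^T$ and $m=\sum_j(\tilde\nu_j-\tilde\tau_jm_j)g_j$. So the gradients \eqref{eq:grad} vanish, and $(m,S)$ is the minimizer. By \eqref{eq:lsite}, the minimizer determines the sites. There is thus at most one fixed point.

Conversely, let $(m,S)$ be the minimizer. By \eqref{eq:grad}, $S^{-1}\succ(a_j/S_j)g_jg_j^T$. Evaluating both quadratic forms at $Sg_j$ gives $a_j<1$, so $\sigma_j>0$. Define $z_j$ by $\log s(z_j)=\sigma_j$, and put $\kappa_j=M(z_j)/m_j$. Then \eqref{eq:lift} holds. Define lifted sites by \eqref{eq:lsite}. Stationarity says that $\cN(m,S)$ is the prior times these sites. The cavity of $f_j+\xi_j$ has precision $(1-a_j)/S_j=\kappa_j^2$ and mean $m_j-a_j/(m_j\kappa_j^2)=z_j/\kappa_j$. So \eqref{eq:lift} is the moment condition, and averaging the sites over $\xi$ gives an EP fixed point. $\blacksquare$

\subsection{Proof of Theorem 2: Stability under deletion of a point}
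Fix $i$, let $A=\{1,\dots,N\}\setminus\{i\}$, and define
\[
\epsilon=\big(\theta_ir(z_i)^2+h_i^2\big)^{1/2}.
\]
Until the last step, assume $\epsilon\le c_0/\ell$ for a sufficiently small absolute constant $c_0\le1/4$.

\subsubsection{The gradient at the full-data solution}
Take the fixed point for all $N$ points. Lift the sites in $A$ as above, and keep site $i$ as it is. Call the resulting law $\cN(m,S)$. The derivation of \eqref{eq:lift} and \eqref{eq:lsite} still applies to every $j\in A$. Put $g_i=(b_i,0)$ and $u_i=S^{1/2}g_i/\sqrt{v_i}$, which is a unit vector. Then
\[
m=\sum_{j\in A}\frac{a_j}{m_j}g_j+\beta_ig_i,\qquad S^{-1}=I+\sum_{j\in A}\frac{a_j}{S_j}g_jg_j^T+\tau_ig_ig_i^T.
\]
Thus $\nabla_mF_A=\beta_ig_i$ and $2\nabla_SF_A=-\tau_ig_ig_i^T$. Multiplying the formula for $S^{-1}$ by $S^{1/2}$ on both sides gives
\begin{equation}\label{eq:id}
I=S+\sum_{j\in A}a_ju_ju_j^T+h_iu_iu_i^T.
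\end{equation}
Join $(m,S)$ to the minimizer of $F_A$ by a curve \eqref{eq:geo} with $0\le t\le\rho$. Let $J(t)$ be the value of $F_A$ along it. Since $\beta_i^2v_i\le\theta_ir(z_i)^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:J0}
|J'(0)|=\big|\beta_i\sqrt{v_i}\,u_i^T\delta-h_i\,u_i^TBu_i\big|\le\epsilon.
\end{equation}
Each $\sigma_j(t)$ is concave and positive at both ends of the curve. So it is positive throughout, and Lemma~1(ii) applies along the whole curve.

\subsubsection{The curvature contributed by one site}
Let $T=\min\{\rho,1\}$. For $j\in A$, put
\begin{gather*}
\psi_j(t)=\Psi(\sigma_j(t)),\qquad a_j(t)=\alpha(\sigma_j(t)),\qquad L_j=\log(e/a_j),\\
Q_j=(u_j^T\delta)^2+|Bu_j|^2\le1,
\end{gather*}
where $a_j=a_j(0)$. We claim that
\begin{equation}\label{eq:site}
\int_0^T\psi_j''(t)\,dt\ge c\,T\,Q_j\,\frac{a_j}{L_j}.
\end{equation}
By \eqref{eq:der},
\begin{equation}\label{eq:psi}
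\psi_j''=-\alpha'(\sigma_j(t))\,(\pi_j-\omega_j')^2+a_j(t)\,(\pi_j^2+\omega_j'').
\end{equation}
Use $-\alpha'\ge c\alpha$, the inequality $(x-y)^2+x^2\ge(x^2+y^2)/3$, and $\omega_j'^2+\omega_j''/2=|Bu_j(t)|^2$. These give
\[
\psi_j''\ge c\,a_j(t)\big(\pi_j^2+|Bu_j(t)|^2\big).
\]
For $t\le T$, we have $|Bu_j(t)|\ge e^{-2}|Bu_j|$. We also have $0<s_j+tu_j^T\delta\le2s_j$, and $s_j^2\le CL_j$ by Lemma~1(iii). Therefore $\psi_j''\ge c\,a_j(t)Q_j/L_j$ on $[0,T]$.

\head{Case 1:} $a_j(t)\ge a_j/2$ on $[0,T]$. Integrating the last inequality gives \eqref{eq:site}.

\head{Case 2:} Otherwise, there is an interval $U\subseteq[0,T]$ on which $a_j(t)$ goes from $a_j$ to $a_j/2$ while staying between these values. The function $a\log(e/a)$ increases on $(0,1]$, so Lemma~1(ii) gives $-\alpha'(\sigma_j(t))\le Ca_jL_j$ on $U$. The first term of \eqref{eq:psi} equals $a_j'(t)^2/(-\alpha'(\sigma_j(t)))$, and the second is non-negative. Since $U$ has length at most one,
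\[
\int_0^T\psi_j''\ge\frac1{Ca_jL_j}\int_Ua_j'(t)^2\,dt\ge\frac{(a_j/2)^2}{Ca_jL_j}.
\]
This implies \eqref{eq:site}, because $TQ_j\le1$.

\subsubsection{The distance to the refitted solution}
For every $a\in(0,1]$,
\[
\frac a{\log(e/a)}\ge\frac{a-1/(2N)}{\log(2eN)}.
\]
To see this, treat $a\le1/(2N)$ and $a>1/(2N)$ separately. Next, take the trace of \eqref{eq:id} against $\delta\delta^T+B^2$. Since $h_i\le\epsilon\le1/4$,
\[
\delta^TS\delta+\tr(SB^2)+\sum_{j\in A}a_jQ_j\ge1-h_i\ge\tfrac34.
\]
Combining these with \eqref{eq:prior} and \eqref{eq:site}, we get
\[
J'(T)-J'(0)\ge\frac{cT}\ell\Big[\delta^TS\delta+\tr(SB^2)+\sum_{j\in A}\Big(a_j-\frac1{2N}\Big)Q_j\Big]\ge\frac{cT}{4\ell}.
\]
The function $J$ is convex and is minimized at $\rho$, so $J'(T)\le0$. By \eqref{eq:J0}, $T\le C\ell\epsilon$, where $C$ does not depend on $c_0$. Choose $c_0$ so that $Cc_0\le1/2$. Then $T=\rho$, and
\begin{equation}\label{eq:rho}
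\rho\le C\ell\epsilon\le\tfrac12.
\end{equation}

\subsubsection{The change in the loss}
Drop the index $i$ from $z_i,\kappa_i,\theta_i,h_i$, and write $r=r(z)$ and $W=W(z)$. Let $\cN(\mu',v')$ be the law of $f_i$ at the end of the curve. By Theorem~1 this is its law under the refitted solution, so $z_i'=\mu'/\sqrt{1+v'}$.

By \eqref{eq:geo},
\[
|\mu'-\mu_i|\le\rho\sqrt{v_i},\qquad|\log(v'/v_i)|\le2\rho.
\]
By \eqref{eq:mom},
\[
|\mu_i-\mu_{-i}|=r\sqrt{\theta v_{-i}}\le\epsilon\sqrt{v_{-i}},\qquad|\log(v_i/v_{-i})|\le2\epsilon.
\]
Put $\rho_1=\rho+\epsilon$, so that $\rho_1\le\min\{1,C\ell\epsilon\}$ by \eqref{eq:rho}. Then $|\kappa\mu'-z|\le\rho_1\sqrt\theta$. Also
\[
\kappa^2(1+v')=1+\theta(v'/v_{-i}-1)
\]
lies in $[e^{-2},e^2]$ and is within $C\rho_1\theta$ of $1$. Hence $\Delta=z_i'-z$ satisfies
\[
|\Delta|\le C\ell\epsilon\,(\sqrt\theta+\theta|z|).
\]
We have $r\sqrt\theta\le\epsilon\le1$. The terms involving $z$ are handled by sign.
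\begin{itemize}
\item If $z<0$, then $|z|\le r$ because $M>0$. So $\theta r|z|\le\epsilon^2$ and $\theta|z|\le1$.
\item If $z\ge0$, then $rz\le W$ and $z^2W\le C$. So $\theta rz\le h\le\epsilon$ and $\epsilon^2z^2\le\theta W^2(1+z^2)\le Ch$.
\end{itemize}
In both cases $r|\Delta|\le C\ell\epsilon^2$ and $\Delta^2\le C\ell^2(\epsilon^2+h)$. Since $0<V''<1$,
\begin{equation}\label{eq:loss}
|V(z_i')-V(z)|\le r|\Delta|+\Delta^2/2\le C\ell^2(\epsilon^2+h).
\end{equation}

\subsubsection{Completion of the proof}
We now drop the assumption on $\epsilon$. Suppose $\Phi(z_i)\ge1/N$. Then $1+V(z_i)\le\ell$, and Lemma~1(iii) gives $\epsilon^2\le C\ell h_i$.

If $\epsilon\le c_0/\ell$, then \eqref{eq:loss} gives $|\bar V(z_i')-\bar V(z_i)|\le C\ell^3h_i$. If $\epsilon>c_0/\ell$, then $h_i\ge c/\ell^3$, so $|\bar V(z_i')-\bar V(z_i)|\le\log N\le C\ell^4h_i$. This proves the first statement.

If $\Phi(z_i)<1/N$, then $\bar V(z_i')\le\log N=\bar V(z_i)$. Summing over all $i$ and using \eqref{eq:fp} proves the second statement. $\blacksquare$

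\subsection{Proof of Theorem 3: Bound on the cavity score}
We show that, for every $j$ and every real $t$,
\begin{equation}\label{eq:tan}
V(t)+\beta_j(t-\mu_j)\ge\bar V(z_j)-C\ell h_j.
\end{equation}
Drop the index $j$, and write $r=r(z)$. By \eqref{eq:mom}, $\beta\mu=rz+\theta r^2$. We bound the left side of \eqref{eq:tan} in two ways.

First, $V$ is non-negative and convex, so $V(t)\ge\kappa V(t)\ge\kappa V(z)-\beta(t-z)$. The left side is therefore at least
\[
V(z)-(1-\kappa)(V(z)+rz)-\theta r^2\ \ge\ V(z)-C_1h(1+V(z)).
\]
Here $C_1$ is an absolute constant, and we used $0\le1-\kappa\le\theta$ and Lemma~1(iii). If $C_1h\le1$, the last expression is at least $(1-C_1h)\bar V(z)-C_1h\ge\bar V(z)-C_1\ell h$.

Second, $V(t)\ge t^2/2$ for $t\le0$, and $V\ge0$ everywhere. So $V(t)+\beta t\ge-\beta^2/2\ge-\kappa^2r^2$. The left side is therefore at least $-r^2-rz=-W(z)\ge-1$. If $C_1h>1$, then $-1\ge\bar V(z)-\ell\ge\bar V(z)-C_1\ell h$. This proves \eqref{eq:tan}.

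Let $w$ be the coordinate vector of the projection of $f$ onto the span of the functions $k(x_j,\cdot)$. Then $y_jf(x_j)=b_j^Tw$ and $|w|\le\|f\|$. Apply \eqref{eq:tan} with $t=b_j^Tw$ and sum over $j$. By \eqref{eq:fp}, $\sum_jh_j\le d_K$ and
\[
\sum_j\beta_j(b_j^Tw-\mu_j)=\bar w^T(w-\bar w)\le|w|^2/4.\quad\blacksquare
\]

\subsection{Proof of Theorem 4: Upper bound on the risk}
Let $D^+$ consist of $N$ independent draws from $P$. By uniqueness, the EP prediction does not depend on the order of the training points. Exchangeability gives
\[
\E R(\bar p_D)=\frac1N\,\E\sum_{i=1}^N-\log\bar p_{D^+\setminus i}(y_i\mid x_i).
\]
The $i$th term is at most $\bar V(z_i')-\log(1-1/N)\le\bar V(z_i')+2/N$. By Theorems~2 and~3, for any fixed $f\in\cH$ the sum is at most
\[
\sum_{i=1}^NV(y_if(x_i))+\tfrac14\|f\|^2+2+C\ell^4d_K.
\]
Take expectations, and then the infimum over $f$. $\blacksquare$

\head{Proof of Corollary 1:} Choose an orthonormal basis $(\varphi_l)$ of $\cH$ that diagonalizes the trace-class operator $\E[k(x,\cdot)\otimes k(x,\cdot)]$. The $\varphi_l$ are orthogonal in $L^2$ of the input law, and $\E\varphi_l(x)^2=\lambda_l$. The operator $G=\sum_{j\le N}k(x_j,\cdot)\otimes k(x_j,\cdot)$ has the same non-zero eigenvalues as $K$. Since $t/(1+t)$ is concave,
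\[
d_K=\sum_l\langle\varphi_l,G(I+G)^{-1}\varphi_l\rangle\le\sum_l\frac{\langle\varphi_l,G\varphi_l\rangle}{1+\langle\varphi_l,G\varphi_l\rangle}.
\]
As $\E\langle\varphi_l,G\varphi_l\rangle=N\lambda_l$, Jensen's inequality gives $\E d_K\le d_N$.

Write the latent function as $f_0=\sum_lZ_l\varphi_l$ with independent standard normal $Z_l$. Let $f$ keep only the terms with $\lambda_l\ge1/N$. Then $\E\|f\|^2\le2d_N$ and $\E(f(x)-f_0(x))^2\le2d_N/N$. Given $f_0$ and $x$, the function $t\mapsto\E V(yt)$ is minimized at $f_0(x)$ and has second derivative at most one. Hence $\E[R(f)-R(f_0)]\le d_N/N$.

Finally, $p_D^*(\cdot\mid x)$ is the conditional law of $y$ given $(D,x)$. So the expected divergence equals $\E R(\bar p_D)-\E R(p_D^*)$, which is at most $\E R(\bar p_D)-\E R(f_0)$. Apply Theorem~4 conditionally on $f_0$, with comparator $f$. $\blacksquare$

\subsection{Proof of Theorem 5: Lower bounds}
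\subsubsection{Arbitrary learning rules}
The probabilities $\Phi(w_l)$ are independent and uniform on $[0,1]$. After $n_l$ observations at $e_l$, the expected posterior variance of $\Phi(w_l)$ is $1/(6(n_l+2))$. By Pinsker's inequality, the excess log-loss is at least twice the squared error of the predicted probability. The average excess risk is thus at least $\E[1/(3(n_1+2))]$. Since $\E n_1=n/d$, Jensen's inequality gives (a).

\subsubsection{The Laplace approximation}
For EP, apply Theorem~4 with $f\equiv\sqrt n$. Here $\|f\|=1$, $R(f)\le C/n$ and $d_K\le1$.

The posterior mode $\hat f>0$ solves $\hat f=n^2r(\hat f)$, so $\hat f\le C\sqrt\ell$. The Laplace precision is
\[
1/n+nW(\hat f)=\big(1+\hat fM(\hat f)\big)/n\le C\ell/n.
\]
The predicted probability therefore lies between $1/2$ and $\Phi(C\ell/\sqrt n)$, which tends to $1/2$. This proves (b).

\subsubsection{Unclipped EP}
Let $y\equiv1$. We can use $b_j=x_j$ and $w\sim\cN(0,I_2)$ in \eqref{eq:mom}--\eqref{eq:fp}. With probability $1/n$, let $x$ be the rare input $x_*=-(n^{2/3},n)$. Otherwise let $x$ be one of the four frequent inputs $e_1,\,-e_1,\,e_2,\,-ne_2$, with conditional probabilities $\frac25,\frac15,\frac15,\frac15$.

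Let $t_0=\Phi^{-1}(2/3)$, and take the comparator $w=(t_0,-n^{-1/4})$. Then $|w|\le1$ for large $n$, and
\[
R(w)\to R_0=\tfrac25\log\tfrac32+\tfrac15\log3+\tfrac15\log2.
\]
Let $\mathcal G$ be the event that the count of each frequent input is within $n^{2/3}$ of its mean. Its probability tends to one. All estimates below are uniform on $\mathcal G$, for large $n$.

\head{Claim 1:} On $\mathcal G$, the frequent inputs contribute at least $R_0-o(1)$ to $R(p_D)$.

\head{Proof:} By uniqueness, copies of the same input have identical sites. Let $j$ be a copy of a frequent input. Since the leverages sum to at most $2$, we have $h_j\le C/n$, and so $v_{-j}\le2v_j$. Theorem~3, applied to these $n$ points with $f=0$, gives $V(z_j)\le4$. Hence $z_j\ge-C$ and
\[
\mu_j\ge\mu_{-j}\ge-C\sqrt{1+2v_j}.
\]
Apply this to $\pm e_1$ and $-ne_2$, and use $\Sigma\preceq I$. We get
\begin{equation}\label{eq:wbar}
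|\bar w_1|\le C,\qquad\bar w_2\le C\big(1/n+\sqrt{\Sigma_{22}}\big)\le C.
\end{equation}
So copies of $\pm e_1$ and $e_2$ have $|z_j|\le C$ and $\kappa_j^2\ge1/2$. For them, $\tau_j\ge c$ and $\beta_j\ge c$. Thus $\Sigma\preceq(C/n)I$, and \eqref{eq:wbar} gives $\bar w_2\le C/\sqrt n$. The loss at $e_2$ is then at least $\log2-o(1)$.

Also $p_D(1\mid e_1)+p_D(1\mid-e_1)=1$. So the inputs $\pm e_1$ contribute at least $\frac25\log\frac32+\frac15\log3-o(1)$. The loss at $-ne_2$ is non-negative. This proves the claim.

\head{Claim 2:} On $\mathcal G$, if $x_*$ is not in the sample, then the loss at $x_*$ is at least $cn$.

\head{Proof:} Now $\Sigma$ is diagonal. By \eqref{eq:mom}, copies of $\pm e_1$ have $\beta_j=r(\pm\bar w_1)+O(1/n)$. The first coordinate of $\bar w=\sum_j\beta_jb_j$ gives $2r(\bar w_1)-r(-\bar w_1)=o(1)$. The only zero of $2r(t)-r(-t)$ is $t_0$, and $\bar w_1$ is bounded. Hence $\bar w_1=t_0+o(1)$.

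Let $j$ be a copy of $-ne_2$. The copies of $e_2$ contribute at least $cn$ to the second coordinate of the same identity, while $\bar w_2\le C$. Hence $\beta_j\ge c/n$. It follows that $r(z_j)\ge c/n$, so $z_j\le C\sqrt\ell$. By \eqref{eq:tau} and $z_j\ge-C$,
\[
\frac Cn\ge h_j=\tau_jv_j\ge\kappa_j\beta_jM(z_j)\,v_j\ge\frac{c\,v_j}{n\sqrt{1+2v_j}}.
\]
Therefore $n^2\Sigma_{22}=v_j\le C$, and $-n\bar w_2=\mu_j\le C\sqrt\ell$ by \eqref{eq:mom}.

Under $q$, the latent value at $x_*$ thus has mean at most $-cn^{2/3}$. Its variance is $n^{4/3}\Sigma_{11}+n^2\Sigma_{22}\le Cn^{1/3}$. The loss is at least $V(-c\sqrt n)\ge c^2n/2$, which proves the claim.

\medskip
The event in Claim~2 has probability tending to $1/e$, and $x_*$ has probability $1/n$. Losses are non-negative, so the two claims give $\E R(p_D)\ge R_0+c-o(1)$. This proves (c). $\blacksquare$

\end{document}
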